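# A Short Proof for the Block-Monotone Reduced Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Little and Kalbfleisch [*Statist. Sci.* **25** (2010) 517–532] showed that block-conditional missing at random (BCMAR) models can be fitted by maximizing a reduced likelihood that contains no model for missingness. Their proof of consistency and asymptotic normality adapts partial likelihood arguments and is written out for two blocks. This note gives a shorter proof for any number of blocks. When each record is cut off after its first incomplete block, the reduced likelihood is the ordinary likelihood of what remains. The missing-data mechanism cancels exactly, so it needs no parameters, scores or smoothness. A direct proof is also given of their criterion for the reduced and full maximum likelihood estimates to agree in a two-way table, together with its converse.

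*Key words and phrases:* Block-conditional MAR models, marginal likelihood, ignorability, categorical data.

## 1. Introduction

The likelihood of an incomplete data set generally depends on the process that removed the missing values, and little is usually known about that process. Rubin (1976) showed that it can be left out of likelihood inference when its parameters are distinct from those of the data and the data are missing at random (MAR). This means that the probability of each pattern depends only on the values which that pattern reveals. Simple mechanisms can violate the condition. For example, attendance at one visit may depend on the outcome at the previous visit, whether or not that outcome was recorded.

Zhou, Little and Kalbfleisch (2010), henceforth ZLK, proposed a class of models that allows such dependence. Divide the variables for a case into blocks, $Z=(Z_1,\dots,Z_B)$, with indicator vectors $M=(M_1,\dots,M_B)$ in which 1 marks a missing component. Write $z_{<j}=(z_1,\dots,z_{j-1})$, and let $z[m]$ denote the components of $z$ observed under the pattern $m$. Densities are taken with respect to a product of $\sigma$-finite measures, one for each component. In a *block-conditional MAR* (BCMAR) model, the cases are independent with common density

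$$
\prod_{j=1}^B f_j(z_j\mid z_{<j};\theta)\; g_j\bigl(m_j\mid z_{<j},\,m_{<j},\,z_j[m_j]\bigr), \tag{1.1}
$$

where each $g_j$ sums to one over $m_j$. Missingness in a block may thus depend on everything in earlier blocks, but only on the observed part of the block itself. Summing over $m_B,\dots,m_1$ shows that $Z$ has density $f(z\mid\theta)=\prod_j f_j(z_j\mid z_{<j};\theta)$.

Given $n$ cases, let $Q_j$ be the set of those whose first $j-1$ blocks are complete. ZLK estimate $\theta$ by maximizing the *block-monotone reduced likelihood*

$$
L_{\rm bm}(\theta)=\prod_{j=1}^B\ \prod_{i\in Q_j} f_j\bigl(Z_{ij}[M_{ij}]\mid Z_{i,<j};\theta\bigr). \tag{1.2}
$$

Here and below, a density evaluated at a subvector means the corresponding marginal density, which is 1 if the subvector is empty.

The main result of ZLK, in their Section 2, is that under the usual regularity conditions this estimator is consistent and asymptotically normal, with covariance estimated by the inverse observed information. Their argument follows Cox (1975). It forms a score for each block in the parameters of both the data and the mechanism, and obtains the moment identities for each score. It then shows that the scores are uncorrelated, and factors the likelihood to separate the information about $\theta$. The details are given for $B=2$. Little and Zhang (2011) and Little, Rubin and Zangeneh (2017) treat related problems, also by factoring the likelihood and setting a factor aside. Identification in models of this type is studied by Mohan, Pearl and Tian (2013) and Nabi et al. (2022).

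The proof given here replaces these steps with the calculation of one density. Its starting point, the deliberate deletion of observed values, is not new. Robins, Rotnitzky and Zhao (1995) censor subjects at their first missed visit. In the work closest to this note, Rabe-Hesketh and Skrondal (2023) show that discarding further data can make a nonignorable mechanism MAR. Farewell, Daniel and Seaman (2022) describe MAR itself in terms of stopping times and stopping sets. The contribution here is to identify (1.2) with the exact likelihood after such a deletion, for arbitrary blocks and arbitrary patterns within them, and to derive the whole theorem from that identity. I know of no earlier proof of the general statement by this route.

Section 2 states and proves the main result. Section 3 treats the second result of ZLK, on bivariate categorical data. Section 4 compares the proofs and shows that the deletion cannot be reduced.

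## 2. Large-Sample Properties of the Reduced Likelihood

Let $\theta_0$ be the true parameter. The true mechanism $g=(g_1,\dots,g_B)$ is unknown, and is held fixed throughout. Let $\ell(\theta)$ be the logarithm of the contribution of one case to (1.2), and put

$$
\Lambda(\theta)=\exp\{\ell(\theta)-\ell(\theta_0)\},\qquad I(\theta)=-\frac{\partial^2\log L_{\rm bm}(\theta)}{\partial\theta\,\partial\theta^T}.
$$

Primes denote derivatives in $\theta$, and expectations are under the true distribution. ZLK do not list their regularity conditions. I use the classical ones for maximum likelihood (ML), as in Ferguson (1996, Chapters 17 and 18).

- **(R1)** The set $\{z:f(z\mid\theta)>0\}$ does not depend on $\theta$.
- **(R2)** The parameter space $\Theta\subset\mathbb R^d$ is compact. Almost surely $\ell$ is finite and continuous on $\Theta$, and $E\sup_\Theta|\log\Lambda|<\infty$. For $\theta\ne\theta_0$, $P\{\Lambda(\theta)\ne1\}>0$.
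- **(R3)** On a closed ball $N\subset\Theta$ centered at $\theta_0$, $\ell$ is almost surely twice continuously differentiable, and $E\sup_N\|\ell''\|<\infty$. The matrix $V=-E\,\ell''(\theta_0)$ is nonsingular. The first two derivatives of $E\Lambda(\theta)$ at $\theta_0$ may be taken under the expectation sign.

The result to be proved is the following.

> *For any BCMAR model with any number of blocks, $L_{\rm bm}$ is proportional to the likelihood of an independent and identically distributed sample computed from the observed data. Under (R1)–(R3), any measurable maximizer $\hat\theta$ of $L_{\rm bm}$ satisfies*
>
> $$\hat\theta\to\theta_0\ \text{ a.s.},\qquad \sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V^{-1}),\qquad n\,I(\hat\theta)^{-1}\to V^{-1}\ \text{ a.s.}$$

### 2.1 The Likelihood of the Truncated Records

Let $T$ be the first incomplete block of a case, with $T=B$ if there is none. Delete all blocks after $T$. The resulting pattern $R$ has $R_j=M_j$ for $j\le T$ and $R_j=(1,\dots,1)$ for $j>T$. Call $Y=(R,Z[R])$ the *truncated record*.

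The case belongs to $Q_j$ exactly when $j\le T$. Its factors in (1.2) therefore multiply to

$$
\Bigl\{\prod_{j<T}f_j(Z_j\mid Z_{<j};\theta)\Bigr\}\,f_T\bigl(Z_T[M_T]\mid Z_{<T};\theta\bigr)=f(Z[R]\mid\theta). \tag{2.1}
$$

Fix a possible value $r$ of $R$, and let $t$ be the value of $T$ that it determines. The event $R=r$ says that $M_j=r_j$ for $j\le t$, and says nothing about later indicators. Summing these out of (1.1), last block first, gives

$$
P(R=r\mid Z=z)=\prod_{j\le t}g_j\bigl(r_j\mid z_{<j},\,r_{<j},\,z_j[r_j]\bigr). \tag{2.2}
$$

The blocks before $t$ are complete under $r$, so the right side depends on $z$ only through $z[r]$. Denote it by $w(r,z[r])$. This factor passes outside the integral over the other components of $z$, and so $Y$ has density

$$
p(r,z[r]\mid\theta)=w(r,z[r])\,f(z[r]\mid\theta). \tag{2.3}
$$

With $g$ fixed, (2.3) is a probability density for every $\theta$, and $w$ is free of $\theta$. By (2.1), $L_{\rm bm}(\theta)$ is proportional to $\prod_i p(Y_i\mid\theta)$, which is the first assertion.

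In particular, $\Lambda(\theta)=p(Y\mid\theta)/p(Y\mid\theta_0)$. By (R1), the densities (2.3) are positive on the same set, so

$$
E\,\Lambda(\theta)=1\qquad\text{for all }\theta\in\Theta. \tag{2.4}
$$

### 2.2 Consistency and Asymptotic Normality

Missing data play no further part. What remains is the textbook argument of Wald (1949) and Cramér (1946), included for completeness. It uses the central limit theorem and the following uniform law of large numbers (Jennrich, 1969, Theorem 2). If $U(y,\theta)$ is measurable in $y$ and continuous in $\theta$ on a compact set, and $E\sup_\theta|U(Y,\theta)|<\infty$, then almost surely $n^{-1}\sum_iU(Y_i,\theta)$ converges uniformly to the continuous function $EU(Y,\theta)$.

Since $\log x<x-1$ for $x\ne1$, (2.4) and (R2) give $E\log\Lambda(\theta)<0$ for $\theta\ne\theta_0$. Almost surely, $n^{-1}\log\{L_{\rm bm}(\theta)/L_{\rm bm}(\theta_0)\}$ converges uniformly to $E\log\Lambda(\theta)$, and it is nonnegative at $\hat\theta$. Hence every limit point of $\hat\theta$ equals $\theta_0$, which proves consistency.

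Next put $S=\ell'(\theta_0)$, so that $\Lambda'(\theta_0)=S$ and $\Lambda''(\theta_0)=SS^T+\ell''(\theta_0)$. Differentiating (2.4) twice yields

$$
E\,S=0,\qquad E\,SS^T=V.
$$

For large $n$, $\hat\theta$ is interior to $N$, so the gradient of $\log L_{\rm bm}$ vanishes there. Thus

$$
\frac1{\sqrt n}\sum_{i=1}^nS_i=\Bigl\{\frac1n\int_0^1I\bigl(\theta_0+u(\hat\theta-\theta_0)\bigr)\,du\Bigr\}\sqrt n\,(\hat\theta-\theta_0).
$$

The left side converges in distribution to $\mathcal N(0,V)$. By the uniform law on $N$ and consistency, both the matrix in braces and $I(\hat\theta)/n$ converge almost surely to $V$. The last two assertions follow by Slutsky's lemma and continuity of matrix inversion. This completes the proof.

### 2.3 Remarks on the Conditions

The identity (2.3) uses none of (R1)–(R3). Any other set of conditions for ML in independent samples can therefore be substituted. In particular, compactness of $\Theta$ served only for consistency. Under (R1) and (R3) alone, the argument above gives asymptotic normality of any consistent sequence of maximizers.

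The conditions can be checked with very little knowledge of the mechanism. Since $0\le w\le1$,

$$
E\,h(Y)\le\sum_rE\,h(r,Z[r])\qquad\text{for all }h\ge0,
$$

so the integrability requirements can be verified from the marginals of $f$. Suppose also that $P(M=0\mid Z)>0$ almost surely. On complete cases $\ell(\theta)=\log f(Z\mid\theta)$, so the last condition of (R2) follows from identifiability of the model for $Z$. Likewise, for $a\in\mathbb R^d$,

$$
a^TVa\ \ge\ E\Bigl[P(M=0\mid Z)\,\bigl\{a^T\partial_\theta\log f(Z\mid\theta_0)\bigr\}^2\Bigr],
$$

so $V$ is nonsingular whenever the complete-data information is.

Finally, if the mechanism produces only block monotone patterns, in which nothing is observed after an incomplete block, then $R=M$. In that case (2.3) is the density of all the observed data. This recovers the observation of ZLK that $L_{\rm bm}$ is then the full likelihood for $\theta$, provided the mechanism has distinct parameters.

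## 3. Bivariate Categorical Data

Let $Z_1$ and $Z_2$ be single variables with $J$ and $K$ categories, and let $\theta_{jk}=P(Z_1=j,Z_2=k)$. In the unrestricted BCMAR model, $Z_1$ is missing with probability $\phi$. Given $Z_1=j$, the variable $Z_2$ is missing with probability $\phi_j^{(0)}$ if $Z_1$ is observed, and with probability $\lambda_j$ if it is not. ZLK write $\phi_j^{(1)}$ for $\lambda_j$.

Let $n_{jk}$ count the complete cases, and let $u_j$ count those with $Z_1=j$ and $Z_2$ missing. Among the $v$ cases with $Z_1$ missing, let $v_k$ have $Z_2=k$ and let $v_0$ have $Z_2$ missing. Assume $v>0$ and $n_{j+}>0$ for every $j$, where $+$ denotes summation. The full likelihood is

$$
L_{\rm bm}(\theta)\;L_{\rm M}(\phi,\phi^{(0)})\;L_{\rm rest}(\theta,\lambda),\qquad L_{\rm rest}=\prod_{k=0}^Kq_k^{v_k}, \tag{3.1}
$$

where $L_{\rm M}$ is a product of binomial likelihoods and

$$
q_0=\sum_j\lambda_j\theta_{j+},\qquad q_k=\sum_j(1-\lambda_j)\theta_{jk}\quad(k\ge1).
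$$

Note that $\sum_{k=0}^Kq_k=1$. The first factor of (3.1),

$$
L_{\rm bm}(\theta)=\prod_j\theta_{j+}^{\,n_{j+}+u_j}\prod_{j,k}(\theta_{jk}/\theta_{j+})^{n_{jk}},
$$

is a product of multinomial likelihoods. Its unique maximizer is

$$
\hat\theta_{jk}=\frac{n_{jk}}{n_{j+}}\cdot\frac{n_{j+}+u_j}{n-v}.
$$

> *The estimate $\hat\theta$ is a full ML estimate of $\theta$ if and only if the equations*
>
> $$\sum_j(1-\lambda_j)\,\hat\theta_{jk}=v_k/v,\qquad k=1,\dots,K, \tag{3.2}$$
>
> *have a solution in $[0,1]^J$. In that case it is the only full ML estimate of $\theta$.*

ZLK prove sufficiency for $J\ge K$ through a pattern-mixture reparametrization, and state the converse without a separate argument. No reparametrization is needed. The multinomial likelihood $L_{\rm rest}$ is at most $\prod_k(v_k/v)^{v_k}$, and a solution of (3.2) attains this bound at $\theta=\hat\theta$. The three factors of (3.1) can then be maximized simultaneously. Every full ML estimate must therefore maximize each of them, which forces $\theta=\hat\theta$.

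Conversely, suppose that (3.1) is maximized at a point with components $\hat\theta$ and $\lambda$. The maximum is positive, so $q_k>0$ whenever $v_k>0$. Put $a_k=v_k/(vq_k)$ for these $k$, and $a_k=0$ otherwise. Call a cell *occupied* if $\hat\theta_{jk}>0$.

Because $\hat\theta$ maximizes both $L_{\rm bm}$ and $L_{\rm bm}L_{\rm rest}$, the function $\log L_{\rm rest}$ is stationary under transfers of probability between occupied cells. Its partial derivatives $v\{(1-\lambda_j)a_k+\lambda_ja_0\}$ are therefore equal on these cells. Their average with weights $\hat\theta_{jk}$ is $v\sum_{k=0}^K a_kq_k=v$, so

$$
(1-\lambda_j)a_k+\lambda_ja_0=1\qquad\text{on every occupied cell.} \tag{3.3}
$$

If $0<\lambda_j<1$, then (3.3) makes $a_k$ constant over the occupied cells of row $j$. Stationarity in $\lambda_j$ gives $\sum_{k\ge1}\hat\theta_{jk}(a_0-a_k)=0$, so this constant is $a_0$, and by (3.3) it is 1. The cases $\lambda_j=0$ and $\lambda_j=1$ can be read directly from (3.3). On every occupied cell, then, $\lambda_j<1$ implies $a_k=1$, and $\lambda_j>0$ implies $a_0=1$.

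For $k\ge1$, positivity of $q_k$ requires an occupied cell $(j,k)$ with $\lambda_j<1$. Positivity of $q_0$ requires an occupied cell with $\lambda_j>0$. Hence $q_k=v_k/v$ whenever $v_k>0$. These values already sum to one, so the other $q_k$ vanish and (3.2) holds.

## 4. Discussion

The reduced likelihood is a marginal likelihood, namely that of the truncated records. Once this is seen, there are no blockwise scores to define, no cross-covariances to compute and no nuisance information matrix to separate. The number of blocks does not affect the argument. The mechanism need not belong to a smooth parametric family, and the blocks may share components of $\theta$. Moreover, $V$ is the Fisher information in a truncated record, even when the mechanism is known. The deleted values may still carry information, as ZLK emphasize, so no claim is made of efficiency relative to all the observed data.

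Equation (2.2) says that the truncated records are MAR. No rule that deletes less has this property for all BCMAR mechanisms. To be precise, suppose that $f$ is positive everywhere and that each component of $Z$ is nondegenerate. Consider a rule that replaces each pattern $m$ by a pattern $\rho(m)\ge m$, and suppose that some $\rho(m)$ retains a component lying after the first incomplete block of $m$.

Let $X$ be a component of that block which is missing under $m$, and choose $A$ with $0<P(X\in A)<1$. Set $M=m$ when $X\in A$, and let $M$ be the truncation of $m$ otherwise. This mechanism is BCMAR, because only the indicators of later blocks depend on $X$. The rule sends the two patterns to different results, so

$$
P\{\rho(M)=\rho(m)\mid Z\}=\mathbf 1\{X\in A\}.
$$

Since $X$ is missing under $\rho(m)$, MAR fails. Among deterministic deletion rules based on the pattern, the one implicit in the likelihood of ZLK thus keeps the most data while guaranteeing MAR.
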